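\documentclass[11pt, a4paper]{article}

\usepackage[margin = 1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[linesnumbered,noend,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\spn}{span}

\title{A Simpler Auction Algorithm \\ for Weighted Matroid Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

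\begin{abstract}
We study how many independence queries are needed to approximate a maximum-weight common independent set of two matroids on $n$ elements.
Extending work of Huang--Kobayashi~['26], Terao~['26] showed that $O(n\eps^{-2}\log^2 n)$ queries suffice for a deterministic $(1-\eps)$-approximation.

We give a short proof of this theorem, with the better bound $O(n\eps^{-2}+n\eps^{-1}\log n)$.
Each round of our auction is one run of the greedy algorithm on the first matroid, with prices adjusted along the way.
The analysis is a single charging argument, and the only result it takes from the literature, beyond the elementary properties of span, is the optimality of the greedy algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of weighted matroid intersection consists of matroids $\M_1=(E,\cI_1)$ and $\M_2=(E,\cI_2)$ and a nonnegative weight $w(e)$ for each $e\in E$.
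We seek a set of largest total weight that is independent in both matroids.
Maximum-weight bipartite matching is the best-known special case.
An algorithm learns about the matroids through \emph{independence queries}, which ask whether a given set belongs to $\cI_i$, and we measure it by the number of queries it makes.
We write $n:=|E|$, and $r$ for the largest size of a set in $\cI_1\cap\cI_2$.

\subsection{Previous Work}

Edmonds~\cite{edmonds1970} proved that the problem is solvable in polynomial time; see Ene--Nguyen~\cite{ene2026} for recent progress on exact algorithms.
All bounds quoted below are for $(1-\eps)$-approximation, and $\tO$ hides polylogarithmic factors.

\subparagraph*{Unweighted Matroid Intersection.}
Stopping Cunningham's algorithm~\cite{cunningham1986} early gives a bound of $O(nr/\eps)$ queries~\cite{chekuri2016}, which Blikstad~\cite{blikstad2021} lowered to $\tO(n\sqrt r/\eps)$.
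Nearly linear bounds for all $r$ came from auctions.
Blikstad--Tu~\cite{blikstad2024} batched the updates in the auction of Fujishige--Zhang~\cite{fujishige1995} and Shigeno--Iwata~\cite{shigeno1995}.
This gives $O(n^2/(r\eps^2))$ queries deterministically and $\tO(n/\eps+r/\eps^5)$ queries with randomization.
Huang--Kobayashi~\cite{huang2026} then obtained a deterministic bound of $O(n\eps^{-2}\log r)$ by generalizing the bipartite matching auction of Assadi--Liu--Tarjan~\cite{assadi2021}.

\subparagraph*{Weighted Matroid Intersection.}
Deterministic algorithms with $\tO(nr^{3/2}/\eps)$ and $\tO(nr/\eps^2)$ queries are due to Huang--Kakimura--Kamiyama~\cite{huang2016} and Chekuri--Quanrud~\cite{chekuri2016}, respectively.
Quanrud~\cite{quanrud2024} reached $\tO(n+r^{3/2})$ for fixed $\eps$ by random sparsification.
Dudeja--Grilnberger~\cite{dudeja2026} reduced the weighted problem to the unweighted one, at a cost that is exponential in $1/\eps$ and depends on the range of the weights.
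Finally, Terao~\cite{terao2026} extended the auction of Huang--Kobayashi to weights and proved the deterministic bound $O(n\eps^{-2}\log^2 n)$.
His analysis gives, more precisely, $O(n\eps^{-2}\log r+n\eps^{-1}\log^2 r)$.
We know of no other proof of his theorem.

\subparagraph*{Algorithms in the Rank-Oracle Model.}
If a query returns the rank of a set, then $O(n\eps^{-1}\log n)$ queries suffice, both without weights~\cite{chakrabarty2019} and with weights~\cite{huang2026}.
With rank queries, binary search finds the best element that can be \emph{added} to an independent set.
With independence queries, it finds only the best element to \emph{remove} in an exchange.
This is the obstacle that auctions in our model have to get around.

\subsection{Our Result}

We reprove the main theorem of~\cite{terao2026} in the following stronger form.

\begin{theorem}\label{thm:main}
For every $\eps>0$, a common independent set of weight at least $1-\eps$ times the optimum can be computed deterministically with
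\[
  O\bigl(n\eps^{-2}+n\eps^{-1}\log(r+2)\bigr)
\]
independence queries. In particular, $O(n\eps^{-2}\log^2 n)$ queries suffice.
\end{theorem}

The algorithm keeps an approximate splitting $w\approx p+q$, the greedy solution $Y$ of $\M_1$ for $q$, and the greedy solution $X\subseteq Y$ of $\M_2$ for $p$.
Up to a factor $1+O(\eps)$, the set $X$ falls short of the optimum by at most $w(Y\setminus X)$.
In each round we treat the elements \emph{in the order in which the greedy algorithm for $\M_1$ meets them}.
This has two effects.
First, one query decides whether the current element is in $Y$.
Second, an element can end the round in $Y\setminus X$ only if it was pushed out of $X$ during that round.
The total weight that ever enters $X$ is $O(1/\eps)$ times the optimum, so one of $O(1/\eps^2)$ rounds ends with $w(Y\setminus X)$ small.

In~\cite{terao2026}, the elements are scanned in an arbitrary order.
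The proof there defines prices through fundamental circuits and shows that they are monotone, rounds utilities to powers of $1+\eps$, proves an exchange lemma for the rounded utilities, and solves a recurrence for a dual bound.
It also needs a test for whether a set extends to a maximum base.
None of these steps is needed here.

The order of the scan and the charging argument that it allows are our contribution; the other ingredients are known.
Alternately raising $p(e)$ and lowering $q(e)$ for an element $e\in Y\setminus X$ is the step of~\cite{fujishige1995, shigeno1995, blikstad2024}, and Lemma~\ref{lem:inv} corresponds to~\cite[Claim~3.1]{blikstad2024}.
From~\cite{terao2026}, which builds on~\cite{huang2026, liu2023}, we take price increments proportional to $w(e)$ and the idea that each sale should raise the total price by such an increment.
Using a bounded total price to find a good round goes back to~\cite{assadi2021}.

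\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

\paragraph*{Basic Notation.}
We abbreviate $S\cup\{e\}$ to $S+e$, $S\setminus\{e\}$ to $S-e$, and $\sum_{e\in S}c(e)$ to $c(S)$.
Inequalities between vectors are coordinatewise.
We fix a maximum-weight common independent set $\OPT$.

\paragraph*{Matroid.}
Let $\M=(E,\cI)$ be a matroid; see~\cite[Chapter~39]{schrijver2003} for background.
All maximal independent subsets of a set $S$ have the same size, the \emph{rank} of $S$.
The set $\spn(S)$ consists of the elements whose addition to $S$ does not increase the rank.
If $S\subseteq S'$, then $\spn(S)\subseteq\spn(S')$.
If $I$ is a maximal independent subset of $S$ and $x\notin S$, then $I+x\in\cI$ exactly when $x\notin\spn(S)$.

\paragraph*{Greedy Solution.}
Fix a numbering of $E$.
For $c\in\R^E$, the \emph{$c$-order} lists $E$ by non-increasing value of $c$, with ties broken by this numbering.
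The \emph{greedy algorithm} goes through $E$ in the $c$-order, and keeps an element $x$ if $c(x)>0$ and $x$ forms an independent set together with the elements kept before it.
We denote the set of kept elements by $G(c)$, or by $G_i(c)$ when the matroid is $\M_i$.

\subsection{Basic Properties}

In this subsection, $\M=(E,\cI)$ is an arbitrary matroid.

\begin{fact}[{Rado, Edmonds; see~\cite[Section~40.1]{schrijver2003}}]\label{fact:greedy}
For every $c\in\R^E$, the set $G(c)$ maximizes $c(S)$ over all $S\in\cI$.
\end{fact}

The next lemma is a form of the well-known substitutes property (cf.~\cite[Lemma~2.2]{huang2026}).
It says that when the value of $e$ is raised, only $e$ can enter the greedy solution, and when it is lowered, only $e$ can leave.

\begin{lemma}\label{lem:subst}
Suppose that $c,c'\in\R^E$ agree outside an element $e$ and that $c(e)\le c'(e)$.
Then $G(c')\subseteq G(c)+e$.
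\end{lemma}

\begin{proof}
If $c(x)>0$, then all predecessors of $x$ in the $c$-order have positive value, and the greedy algorithm keeps a maximal independent subset of them.
Thus $x\in G(c)$ if and only if $c(x)>0$ and $x$ is outside the span of its predecessors in the $c$-order.
The same holds for $c'$.
Now let $x\in G(c')-e$.
Then $c(x)=c'(x)>0$, and every predecessor of $x$ in the $c$-order is also a predecessor in the $c'$-order.
Hence $x\in G(c)$.
\end{proof}

After a value is raised, the greedy solution is cheap to update, by the binary search of~\cite{nguyen2019, chakrabarty2019}.

\begin{lemma}\label{lem:update}
In the setting of Lemma~\ref{lem:subst}, assume that $c'(e)>0$.
Given $G(c)$, we can compute $G(c')$ with at most $\lceil\log_2(|G(c)|+2)\rceil$ independence queries.
\end{lemma}

\begin{proof}
Let $Z:=G(c)+e$, and note that $c'$ is positive on $Z$.
By Lemma~\ref{lem:subst}, the greedy algorithm for $c'$ keeps nothing outside $Z$, so we may run it on $Z$ alone.
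It keeps a maximal independent subset of $Z$, whose size is at least $|G(c)|\ge|Z|-1$.
So it rejects at most one element of $Z$.
List $Z$ in the $c'$-order, and let $\ell\in\{0,\dots,|Z|\}$ be the length of the longest independent prefix.
If $\ell=|Z|$, then $G(c')=Z$; otherwise the rejected element is the $(\ell+1)$-st.
Binary search finds $\ell$ with at most $\lceil\log_2(|Z|+1)\rceil$ queries.
\end{proof}

\section{The Algorithm}\label{sec:algo}

The empty set is a valid answer for $\eps\ge1$, so we assume $\eps<1$. Put
\[
  k:=\lceil 3/\eps\rceil,\qquad \delta:=1/k,\qquad T:=k^2.
\]

\subsection{Prices and Utilities}

Each element $e$ has a \emph{price} $p(e)$, initially $0$, and a \emph{utility} $q(e)$, initially $w(e)$.
At every moment, we define
\[
  X:=G_2(p)\qquad\text{and}\qquad Y:=G_1(q).
\]
Thus $X$ and $Y$ follow every change of $p$ and $q$.
Section~\ref{sec:query} explains how to keep track of them.

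We think of $X$ as the set that a seller, constrained by $\M_2$, would most like to sell, and of $Y$ as the set that a buyer, constrained by $\M_1$, would most like to buy.
The utility $q(e)$ is the buyer's record of her profit $w(e)-p(e)$, and it may be slightly out of date.

\subsection{Algorithm Description}

Algorithm~\ref{alg:main} runs for $T$ \emph{rounds}, each of which sweeps once through the positions of the $q$-order.
Suppose that the element $e$ at the current position is wanted by the buyer but not offered by the seller.
If its utility is out of date, the buyer \emph{refreshes} it (Line~\ref{line:refresh}).
This may move $e$ to a later position, in which case another element takes over the current one.
Otherwise she \emph{bids} on $e$ (Lines~\ref{line:bid}--\ref{line:premium}): she raises its price by $\delta w(e)$, and if this brings $e$ into $X$, she adds a \emph{premium} of another $\delta w(e)$.
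The premium guarantees that the seller gains at least $\delta w(e)$ whenever $e$ enters $X$.

\begin{algorithm}[ht]
\caption{Auction in Greedy Order}\label{alg:main}
\KwInput{Independence oracles for $\M_1$ and $\M_2$, and nonnegative weights $w$}
\KwOutput{A set in $\cI_1\cap\cI_2$}
$p\gets 0$ and $q\gets w$\tcp*{$X=G_2(p)$ and $Y=G_1(q)$ at all times}
\For{$t\gets 1$ \KwTo $T$}{
  \For{$j\gets 1$ \KwTo $n$}{
    \While{the $j$-th element $e$ of the current $q$-order lies in $Y\setminus X$\label{line:test}}{
      \eIf{$p(e)+q(e)>w(e)$}{
        $q(e)\gets w(e)-p(e)$\;\label{line:refresh}
      }{
        $p(e)\gets p(e)+\delta w(e)$\;\label{line:bid}
        \If{$e\in X$ after this increase}{
          $p(e)\gets p(e)+\delta w(e)$\;\label{line:premium}
        }
      }
    }
  }
  $X^t\gets X$\;
}
\Return{a set of largest weight among $X^1,\dots,X^T$}\;
\end{algorithm}

\section{Analysis}\label{sec:analysis}

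We write $X^t$ and $Y^t$ for the sets $X$ and $Y$ when round $t$ ends.

\subsection{Useful Properties}

\begin{observation}\label{obs:basic}
Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item\label{obs:split} Prices never fall, utilities never rise, and $w\le p+q\le(1+2\delta)w$ at all times.
\item\label{obs:count} Each element receives at most $k$ bids and at most $k$ refreshes in the whole execution. In particular, the algorithm terminates.
\end{enumerate}
\end{observation}

\begin{proof}
(a)~The equality $p(e)+q(e)=w(e)$ holds initially.
A bid on $e$ is made only when it holds, and adds at most $2\delta w(e)$ to $p(e)$.
A refresh restores it by lowering $q(e)$.

(b)~Just before a bid on $e$, we have $e\in Y$, so $q(e)>0$ and $p(e)=w(e)-q(e)<w(e)$.
After $k$ bids we have $p(e)\ge w(e)$, so there are no more.
Each refresh of $e$ requires a bid on $e$ since its previous refresh, or since the start.
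\end{proof}

\begin{lemma}\label{lem:inv}
We always have $X\subseteq Y$, and hence $X\in\cI_1\cap\cI_2$.
\end{lemma}

\begin{proof}
Initially $X=G_2(0)=\emptyset$.
Consider an iteration of the while-loop, which starts with $e\in Y\setminus X$, and apply Lemma~\ref{lem:subst}.
In a refresh, $X$ is unchanged, and the only element that can leave $Y$ is $e$, which is not in $X$.
In a bid, $Y$ is unchanged, and the only element that can enter $X$ is $e$, which is in $Y$.
\end{proof}

\subsection{Weight-Splitting Argument}

We compare $X$ with the optimum by weight splitting~\cite{frank1981}, as is done in~\cite{huang2026, terao2026}.

\begin{lemma}\label{lem:upper}
We always have $w(\OPT)\le(1+2\delta)\,w(X)+w(Y\setminus X)$.
\end{lemma}

\begin{proof}
Using $w\le p+q$, Fact~\ref{fact:greedy} for both matroids, and Lemma~\ref{lem:inv} in turn, we get
\[
  w(\OPT)\;\le\;p(\OPT)+q(\OPT)\;\le\;p(X)+q(Y)\;=\;p(X)+q(X)+q(Y\setminus X).
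\]
Now apply $p+q\le(1+2\delta)w$ on $X$ and $q\le w$ on $Y\setminus X$.
\end{proof}

\subsection{Progress in One Round}

The order of the sweep enters the proof only through the following lemma.

\begin{lemma}\label{lem:round}
The following hold in every round $t$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item\label{round:frozen} From the end of the while-loop for $j$ to the end of the round, the first $j$ elements of the $q$-order keep their positions, and none of them enters or leaves $Y$.
\item\label{round:evict} Every element of $Y^t\setminus X^t$ leaves $X$ at some time during round $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)~In the rest of the round, $q$ changes only by lowering the utility of an element at a position greater than $j$.
This affects neither the first $j$ entries of the $q$-order nor their utilities, and the greedy algorithm's decisions on these elements depend on nothing else.

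(b)~Let $e\in Y^t\setminus X^t$ have position $j$ at the end of the round.
By~(a), when the while-loop for $j$ ended, $e$ was at position $j$ and belonged to $Y$.
Since the loop ended, $e$ was in $X$ at that time.
As $e\notin X^t$, it left $X$ later in the round.
\end{proof}

\subsection{Approximation Ratio}

We now charge each departure from $X$ to the premium paid at the preceding entry.

\begin{proposition}\label{prop:approx}
The output of Algorithm~\ref{alg:main} is a common independent set of weight at least $(1-\eps)\,w(\OPT)$.
\end{proposition}

\begin{proof}
Feasibility follows from Lemma~\ref{lem:inv}.
Let $W:=\max_t w(X^t)$ be the weight of the output, and let $N(e)$ be the number of times that $e$ enters $X$ in the whole execution.
Since $X$ starts empty, $e$ leaves $X$ at most $N(e)$ times.
So Lemma~\ref{lem:round}\ref{round:evict} gives
\begin{equation}\label{eq:leave}
  \sum_{t=1}^T w(Y^t\setminus X^t)\;\le\;\sum_{e\in E}N(e)\,w(e).
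\end{equation}

By Fact~\ref{fact:greedy}, $p(X)=\max_{S\in\cI_2}p(S)$.
This quantity starts at $0$ and never decreases, because prices never fall.
By Lemma~\ref{lem:subst}, an element $e$ can enter $X$ only when Line~\ref{line:bid} raises its own price, and then the premium follows.
The premium adds $\delta w(e)$ to the price of the current maximizer $X$, which contains $e$, and so it raises the maximum by at least $\delta w(e)$.
For the final prices $p$, we therefore have
\begin{equation}\label{eq:enter}
  \delta\sum_{e\in E}N(e)\,w(e)\;\le\;p(X^T)\;\le\;(1+2\delta)\,w(X^T)\;\le\;(1+2\delta)\,W.
\end{equation}
The middle inequality holds by Observation~\ref{obs:basic}\ref{obs:split}, since $q$ is positive on $X^T\subseteq Y^T$.

Average Lemma~\ref{lem:upper} over the ends of the $T=\delta^{-2}$ rounds.
By~\eqref{eq:leave} and~\eqref{eq:enter},
\[
  w(\OPT)\;\le\;(1+2\delta)\,W+\frac{(1+2\delta)\,W}{\delta T}\;=\;(1+\delta)(1+2\delta)\,W.
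\]
Since $(1-3\delta)(1+\delta)(1+2\delta)=1-7\delta^2-6\delta^3\le1$ and $3\delta\le\eps$, we conclude that $W\ge(1-\eps)\,w(\OPT)$.
\end{proof}

\section{Query Complexity}\label{sec:query}

We store $p$, $q$, and $X$.
Of the set $Y$, we store only the part that the current sweep has already passed.

\begin{lemma}\label{lem:query}
Algorithm~\ref{alg:main} can be run with at most $nk^2+2nk$ queries to $\M_1$ and at most $2nk\lceil\log_2(r+2)\rceil$ queries to $\M_2$.
\end{lemma}

\begin{proof}
The set $X$ is initially empty, and we update it by Lemma~\ref{lem:update} after each price increase.
The lemma applies because $w(e)\ge q(e)>0$ in a bid on $e$, so the new price is positive.
There are at most $2nk$ price increases by Observation~\ref{obs:basic}\ref{obs:count}, and $|X|\le r$ by Lemma~\ref{lem:inv}.
This gives the bound for $\M_2$.

It remains to decide whether $e\in Y$ in Line~\ref{line:test}; finding the $j$-th element $e$ needs no query.
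During the while-loop for $j$, we hold the set $A$ of those elements of $Y$ that occupy the first $j-1$ positions.
It is empty for $j=1$, and by Lemma~\ref{lem:round}\ref{round:frozen} it does not change during the loop.
By the definition of the greedy algorithm, $e\in Y$ if and only if $q(e)>0$ and $A+e\in\cI_1$.
So each test costs at most one query, and the last test for $j$ tells us whether to add $e$ to $A$ before moving to $j+1$.
The condition in Line~\ref{line:test} fails exactly $nT=nk^2$ times, and it holds at most $2nk$ times by Observation~\ref{obs:basic}\ref{obs:count}.
This gives the bound for $\M_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} is deterministic, and Proposition~\ref{prop:approx} gives its approximation guarantee.
As $k=O(1/\eps)$, Lemma~\ref{lem:query} bounds the number of queries by $O(n\eps^{-2}+n\eps^{-1}\log(r+2))$.
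Since $r\le n$ and $\eps<1$, this is $O(n\eps^{-2}\log^2 n)$.
\end{proof}

\end{document}
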